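\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Run}{\mathrm{Run}}

\begin{document}

\title{On the optimality of the row constraints for Quality-of-Service support without rescheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The row constraints admit a set of demands in a wireless network if the demand of each link, added to those of the links that interfere with it, fits in the frame. Their worst-case performance is known to equal the induced star number $\sigma$ of the conflict graph, and other local conditions achieve $(\sigma+1)/2$ when the schedule may be recomputed. We show that, in the worst case over conflict graphs with a given $\sigma$, the row constraints cannot be improved at all if links arrive and depart without advance notice and an admitted link must keep its time slots. For every $\sigma$ and $\varepsilon>0$ we construct a perfect conflict graph on which every such mechanism is a factor of at least $(1-\varepsilon)\sigma$ away from optimal. This holds even if the mechanism is centralized and randomized, knows the graph, and can divide time arbitrarily finely. For large $\sigma$, a factor $(1-o(1))\sigma$ is forced by a graph, not necessarily perfect, with $\sigma^2(\log\sigma)^{2+o(1)}$ links, while $(1/2-o(1))\sigma^2$ links are necessary. For links that never depart we prove the weaker lower bound $(1-\varepsilon)\sigma/2$.
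\end{abstract}

\section{Introduction}

A wireless network that guarantees bandwidth to voice or video traffic can do so by reserving, for each admitted link, a part of a repeating time frame. Links that interfere must hold disjoint parts. The interfering pairs are the edges of a \emph{conflict graph}, and admission control has to decide whether a new demand can be fitted in with the existing ones.

The \emph{row constraints} are a simple way to make this decision. Each link adds its own demand to the demands of its neighbors in the conflict graph and checks that the sum is at most the length of the frame. Ganesan \cite{Ganesan09} showed that this test is away from optimal by a factor equal to the \emph{induced star number} $\sigma$, the largest number of pairwise noninterfering links that all interfere with one link. He also studied conditions with better factors, such as the clique constraints under primary interference.

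The row constraints have an advantage that these factors do not record. As noted in \cite{Ganesan09}, a new link can be scheduled in whatever time its neighbors have left free, so no earlier reservation is touched. A better sufficient condition guarantees only that \emph{some} schedule exists, and reaching that schedule may require moving links that are already transmitting. We ask how much of the improvement survives if reservations cannot be moved. The answer is that none of it does, in the worst case over conflict graphs with a given $\sigma$, when links both arrive and depart.

Section~\ref{sec:model} defines the problem and Section~\ref{sec:upper} records two upper bounds. Section~\ref{sec:general} develops a general lower bound. We use it in Section~\ref{sec:optimal} to prove that the row constraints are optimal, and in Section~\ref{sec:small} to obtain examples of nearly minimum size. Section~\ref{sec:examples} treats two specific interference models.

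\subsection{Model and problem formulation}
\label{sec:model}

Let $G$ be a conflict graph with at least one edge. Its $m$ vertices are called links. For a demand vector $\tau$, let $T^*(\tau)$ be the least total duration that can be distributed among the independent sets of $G$ so that every link $\ell$ is covered for time at least $\tau(\ell)$.

Initially all links are idle. A \emph{request sequence} is a finite list of events of two kinds. In a \emph{request}, an idle link becomes active with a demand $x>0$. In a \emph{release}, an active link becomes idle. The sequence is \emph{feasible} if, after every event, the demands of the active links satisfy $T^*(\tau)\le1$.

A \emph{mechanism with frame $T$} answers a request of demand $x$ at $\ell$ by granting a set $S_\ell\subseteq[0,T]$. This set is a finite union of intervals of total length at most $x$, and it is disjoint from the sets held by the active neighbors of $\ell$. \emph{The link holds $S_\ell$, unchanged, until it is released.} The answer may depend on all of $G$, on all earlier events and on random bits, but not on later events. There is no limit on communication or computation. A link counts as active until its release even if it was granted less than its demand.

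Let $\beta(G)$ be the infimum of all $T$ for which some mechanism with frame $T$ always grants every request of every feasible sequence in full. By scaling, a sufficient condition that is at most a factor $b$ away from optimal can be implemented without rescheduling only if $b\ge\beta(G)$.

Our main lower bounds also cover mechanisms that refuse part of the traffic. We say that $G$ is \emph{$\rho$-hard} if there is a probability distribution on finitely many feasible sequences, all requesting the same positive total time, with the following property. For every $T$, every mechanism with frame $T$ grants in expectation at most a fraction $T/\rho$ of the requested time. The mechanism may know the distribution, and the sequence does not depend on its answers. If $G$ is $\rho$-hard then $\beta(G)\ge\rho$, and every graph containing $G$ as an induced subgraph is $\rho$-hard too.

\bigskip\noindent\textbf{Notation.}
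We write $\Gamma(\ell)$ for the set of neighbors of $\ell$, $\alpha(G)$ for the independence number, and $\sigma(G)=\max_\ell\alpha(G[\Gamma(\ell)])$ for the induced star number. The total demand of a set $W$ of links is $\tau(W)$, and the length of a set $S$ of times is $\mu(S)$. The \emph{join} of disjoint graphs is formed by adding all edges between different graphs. A \emph{cograph} is a graph built from single vertices by disjoint unions and joins.

\subsection{Prior work and our contributions}

The row constraints are due to Hamdaoui and Ramanathan \cite{HR} and to Gupta, Musacchio and Walrand \cite{GMW}. Their factor $\sigma(G)$ was determined in \cite{Ganesan09,Ganesan11}. When schedules may be recomputed, this factor is not the best possible. The weighted form of the fractional coloring bound of Reed and McDiarmid \cite[Thm.~6]{EK} gives a local condition with factor at most $(\sigma(G)+1)/2$. On perfect graphs, which include cographs, the clique constraints have factor 1 \cite{Chvatal}. Under primary interference, the factor tends to 1 as nodes are allowed to see further \cite{Ganesan20}.

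Our requirement that reservations stay in place corresponds to wide-sense nonblocking operation of a switching network \cite{Benes} and to online dynamic frequency allocation. For the latter, Chrobak, Je\.z and Sgall \cite{CJS} review the constant bounds known for paths and point out how little else is known. Barba et al.\ \cite{Barba} study dynamic coloring when recoloring is permitted.

The closest optimality theorem that we know is that of Bar-Noy, Motwani and Naor \cite{BMN}, who showed that the greedy factor 2 cannot be beaten in online edge coloring, where $\sigma\le2$. Their proof applies the pigeonhole principle to a finite palette, and the graph grows with the palette. It does not apply when time can be divided arbitrarily. This distinction matters: on simple graphs whose maximum degree is superlogarithmic in the number of nodes, randomized online edge coloring achieves a factor $1+o(1)$ \cite{BSVW}.

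For online vertex coloring, Halld\'orsson and Szegedy \cite{HS} proved a nearly linear lower bound when the graph is unknown. Bartal, Fiat and Leonardi \cite{BFL} used a recursive construction to prove a bound $m^{\Omega(1)}$ for induced subgraphs of a known graph; see also \cite{Halldorsson}. These bounds need no departures, but they are in terms of the number of vertices and do not determine the best factor for a given $\sigma$.

Our main result, Theorem~\ref{thm:main}, implies that
\[
\sup\{\beta(G):\sigma(G)=s\}=s\qquad\text{for every }s\ge1,
\]
even if $G$ is restricted to cographs. It also shows that $T/s$ is exactly the fraction of the traffic that a frame $T\le s$ can guarantee on this class. Theorem~\ref{thm:small} obtains a factor $(1-o(1))s$ with a number of links that is within a polylogarithmic factor of the minimum. These are statements about the worst graph with a given induced star number. Particular graphs, such as stars, can be much easier.

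\section{Row constraints without rescheduling}
\label{sec:upper}

The first bound restates the results of \cite{HR,GMW,Ganesan09} in our model.

\begin{Proposition}
\label{prop:row}
For $T\le\sigma(G)$, there is a mechanism with frame $T$ that grants a fraction $T/\sigma(G)$ of every request in every feasible sequence. In particular, $\beta(G)\le\sigma(G)$.
\end{Proposition}

\noindent\emph{Proof:}
An independent set has at most $\sigma(G)$ members in $\{\ell\}\cup\Gamma(\ell)$. Hence $T^*(\tau)\le1$ implies $\tau(\ell)+\tau(\Gamma(\ell))\le\sigma(G)$. If each active neighbor of a new link $\ell$ holds a fraction $T/\sigma(G)$ of its demand, then time at least $\tau(\ell)T/\sigma(G)$ is free for $\ell$.
\hfill$\square$

\medskip
The second bound limits how small a hard graph can be. Square-root bounds of this kind are familiar from online coloring of known graphs (cf.\ \cite{BFL,Halldorsson}).

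\begin{Proposition}
\label{prop:sqrt}
If $G$ has $m$ links, then $\beta(G)<\sqrt{2m}$.
\end{Proposition}

\noindent\emph{Proof:}
Repeatedly remove a maximum independent set from $G$. Let $a_j$ be the independence number after $j$ removals, with $a_j=0$ once nothing is left. Fix $j$, and give each of the first $j$ removed sets its own segment of length 1. The other active links always have total demand at most $a_j$, so they can receive pairwise disjoint sets in one more segment of length $a_j$. Therefore $\beta(G)\le B$, where $B=\min_{j\ge0}(j+a_j)$. Since $a_j\ge B-j$, we have $m=\sum_j a_j\ge B(B+1)/2$.
\hfill$\square$

\section{A general lower bound}
\label{sec:general}

To force a long frame we look for an independent set of active links that hold nearly disjoint times, although they could all have shared the same time. We obtain one by activating a graph that has many different colorings and then releasing everything except a random color class.

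\begin{Definition}
Let $0<\gamma\le1$. A graph $H$ is an \emph{$(s,q,\gamma)$-scrambler} if it has $sq$ vertices, $\alpha(H)=s$, and there is a random proper coloring $c$ of $H$ with $q$ colors such that
\[
\E\,|c(I)|\ge\gamma|I|\quad\text{for every independent set }I.
\]
A \emph{random class} of $H$ is the set $c^{-1}(j)$, where the color $j$ is uniform and independent of $c$.
\end{Definition}

\begin{Lemma}
\label{lem:class}
Let $R$ be a random class of an $(s,q,\gamma)$-scrambler $H$. Let $U_v$, $v\in V(H)$, be fixed sets of times that are disjoint for adjacent vertices. Then
\[
\E\,\mu\Big(\bigcup_{v\in R}U_v\Big)\ge\frac{\gamma}{q}\sum_{v\in V(H)}\mu(U_v).
\]
\end{Lemma}

\noindent\emph{Proof:}
For each time $z$, the set $I_z=\{v:z\in U_v\}$ is independent. It meets $R$ with probability $\E|c(I_z)|/q\ge\gamma|I_z|/q$. Integrate over $z$.
\hfill$\square$

\medskip
Scramblers can be nested. When this is done their independence numbers multiply. If the nested copies are processed one at a time, the amounts of time needed for their temporary links only add.

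\begin{Theorem}
\label{thm:general}
For $1\le i\le h$, let $H_i$ be an $(s_i,q_i,\gamma_i)$-scrambler, and let $k\ge2$ be an integer. Put $s=\prod_i s_i$ and $Q=\sum_i q_i$. The lexicographic product $G=K_k[H_1[\cdots[H_h]]]$ has $ks\prod_iq_i$ links, satisfies $\sigma(G)=\alpha(G)=s$, and is $\rho$-hard for
\[
\rho=s\cdot\frac{k}{k+Q}\cdot\prod_{i=1}^h\gamma_i .
\]
\end{Theorem}

\noindent\emph{Proof:}
The links are the tuples $(j,v_1,\dots,v_h)$ with $j\in V(K_k)=\{1,\dots,k\}$ and $v_i\in V(H_i)$. Two links are adjacent if their entries are adjacent in the first position where they differ. Independence numbers multiply under this product, so $\alpha(G)=s$. A link with first entry 1 is adjacent to all links with first entry 2, and these include $s$ independent links. Hence $\sigma(G)=s$.

\emph{The sequence.}
Put $x=1/(k+Q)$. For a prefix $u=(j,v_1,\dots,v_i)$, which we say has depth $i$, define a procedure $\Run(u)$. If $i=h$, it requests the link $u$ with demand $x$. If $i<h$, it does the following.
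\begin{enumerate}
\item Call $\Run(uv)$ for each $v\in V(H_{i+1})$, in a fixed order.
\item Using fresh randomness, draw a coloring $c_u$ of $H_{i+1}$ and a random class $R_u$ of that coloring.
\item Release every active link that has a prefix $uv$ with $v\notin R_u$.
\end{enumerate}
The sequence consists of $\Run(1),\dots,\Run(k)$. It requests every link exactly once, in an order that does not depend on the random choices.

Let $A(u)$ be the set of links with prefix $u$ that are active when $\Run(u)$ ends. At depth less than $h$ we have $A(u)=\bigcup_{v\in R_u}A(uv)$. By induction, each $A(u)$ is independent.

\emph{Feasibility.}
Fix the random choices and label the links as follows. A link that is never released lies in some $A(j)$ and gets the label $j$. Any other link is released in step 3 of exactly one call $\Run(u)$. If $u$ has depth $i-1$ and the link lies in $A(uv)$, it gets the label $(i,c_u(v))$. At most $k+Q$ labels are used.

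Consider two links with the same label that are active at the same moment. If the label is $j$, both belong to the independent set $A(j)$. Suppose the label is $(i,b)$. A link released by a call was also requested during that call, and distinct calls of the same depth do not overlap. So both links are released by the same call $\Run(u)$. They then belong to the union of the sets $A(uv)$ with $c_u(v)=b$, which is independent. Giving each label its own interval of length $x$ therefore serves the whole sequence in a unit frame.

\emph{The time granted.}
Fix a mechanism with frame $T$, and put $U(u)=\bigcup_{\ell\in A(u)}S_\ell$. Let $u$ have depth $i-1<h$. Condition on the random bits of the mechanism and on everything that precedes step 2 of $\Run(u)$. The sets $U(uv)$ are then fixed. All links of all the sets $A(uv)$ are active at that moment, so $U(uv)$ and $U(uv')$ are disjoint whenever $v$ and $v'$ are adjacent in $H_i$. Since reservations do not change, $U(u)=\bigcup_{v\in R_u}U(uv)$. Lemma~\ref{lem:class} gives, after removing the conditioning,
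\[
\E\,\mu(U(u))\ge\frac{\gamma_i}{q_i}\sum_{v\in V(H_i)}\E\,\mu(U(uv)).
\]
At the end of the sequence $A(1),\dots,A(k)$ are all active and are completely joined to one another. Thus $U(1),\dots,U(k)$ are disjoint, and
\[
T\ge\sum_{j=1}^k\E\,\mu(U(j))\ge\Big(\prod_{i=1}^h\frac{\gamma_i}{q_i}\Big)\sum_\ell\E\,\mu(S_\ell).
\]
The total time requested is $xks\prod_iq_i$. Hence the expected fraction granted is at most $T/\rho$.
\hfill$\square$

\bigskip\noindent\emph{Remark:}
The schedule in the feasibility argument never moves a link. The lower bound therefore remains valid if the optimum is also forbidden to reschedule but knows the sequence in advance.

\section{Optimality of the row constraints}
\label{sec:optimal}

\begin{Lemma}
\label{lem:cograph}
For all integers $s\ge1$ and $D\ge2$, some cograph $F_s$ is an $(s,D^{s-1},1-1/D)$-scrambler.
\end{Lemma}

\noindent\emph{Proof:}
Let $F_1$ be a single vertex. Let $F_{s+1}$ be the disjoint union of a clique $C$ on $D^s$ vertices and the join of $D$ copies of $F_s$. It has $(s+1)D^s$ vertices and independence number $s+1$.

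Split $D^s$ colors into $D$ palettes of equal size. Color each copy of $F_s$ from its own palette, using the random coloring given by induction. Color $C$ by a uniformly random bijection onto all $D^s$ colors.

An independent set $I$ consists of an independent set $I'$ in one copy of $F_s$ and at most one vertex of $C$. By induction, $I'$ receives at least $(1-1/D)|I'|$ colors in expectation, all from the palette of that copy. The vertex of $C$, if there is one, receives a color outside that palette with probability $1-1/D$. Hence $\E|c(I)|\ge(1-1/D)|I|$.
\hfill$\square$

\begin{Theorem}
\label{thm:main}
For every integer $s\ge1$ and every $0<\varepsilon<1$, there is a $(1-\varepsilon)s$-hard cograph $G$ with $\sigma(G)=\alpha(G)=s$. In particular,
\[
(1-\varepsilon)s\le\beta(G)\le s.
\]
\end{Theorem}

\noindent\emph{Proof:}
Apply Theorem~\ref{thm:general} with $h=1$, $H_1=F_s$ and $k=D^s$. The graph $G$ is a join of copies of $F_s$, so it is a cograph, and
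\[
\rho=s\cdot\frac{D}{D+1}\cdot\frac{D-1}{D}=s\cdot\frac{D-1}{D+1}.
\]
Take $D\ge2/\varepsilon$. The upper bound is Proposition~\ref{prop:row}.
\hfill$\square$

\medskip
Thus the fraction $T/\sigma$ in Proposition~\ref{prop:row} is the best guarantee in terms of $\sigma$, for every $T\le\sigma$. Since these graphs are perfect, the clique constraints decide feasibility on them exactly. The links can therefore tell from local information that a unit frame suffices, and yet no mechanism can serve them in a frame much shorter than $\sigma$.

\subsection{Limited rescheduling}

The bound survives a limited form of rescheduling. Following \cite{SSS}, say that a mechanism has \emph{migration factor $M$} if, on a request of demand $x$, it may move active links whose demands sum to at most $Mx$. A moved link is charged its whole demand. Unused allowance is not carried forward, and nothing is moved at a release.

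\begin{Corollary}
For every integer $s\ge1$, every $0<\varepsilon<1$ and every $M\ge0$, there is a cograph with induced star number $s$ on which a mechanism with migration factor $M$ needs a frame of at least $(1-\varepsilon)s$ to serve all feasible sequences in full.
\end{Corollary}

\noindent\emph{Proof:}
Take $G$ from Theorem~\ref{thm:main}. Its hard sequences request the links in a fixed order $\ell_1,\dots,\ell_m$, each with demand $x$. Choose an integer $N>M$ and replace $\ell_i$ by a clique of $N^i$ links, each with demand $x/N^i$. The new graph is a cograph whose independence number and induced star number are still $s$. Replace each request or release of $\ell_i$ by the requests or releases of all links in its clique. The sequences remain feasible.

A request in the $i$th clique cannot move a link of an earlier clique, whose demand is at least $N$ times as large. Hence the time held by a clique is fixed from its last request until its release begins. Granting this time to $\ell_i$ serves the hard sequences of $G$ in full without rescheduling.
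\hfill$\square$

\subsection{Links that never depart}

Without releases we can prove half of the bound. As in \cite{HS}, the correct coloring is revealed only after the mechanism has committed itself.

\begin{Theorem}
\label{thm:arrival}
For every integer $s\ge1$ and every $0<\varepsilon<1$, there is a graph $G$ with $\sigma(G)\le s$ that is $(1-\varepsilon)s/2$-hard by means of sequences without releases.
\end{Theorem}

\noindent\emph{Proof:}
Let $W$ be the set of words of length $s$ over $D\ge2$ letters. Let $p>s$ be prime, and let $Z=\F_p^W$, with unit vectors $e_w$. The links are the pairs $(y,a)$, where $y$ is a word of length between 1 and $s$ and $a\in Z$. Distinct links $(y,a)$ and $(y',a')$ with $|y|\le|y'|$ are nonadjacent precisely when $y$ is a proper prefix of $y'$ and
\[
a'-a=(|y'|-|y|)\,e_w
\]
for some $w\in W$ that has $y'$ as a prefix. Call this $w$ the \emph{direction} of the pair.

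An independent set has at most one link of each word length, so $\sigma(G)\le s$. Three independent links of lengths $i<j<k$ give an identity
\[
(j-i)e_w+(k-j)e_{w'}=(k-i)e_{w''},
\]
which forces $w=w'=w''$. Thus all pairs in an independent set have the same direction.

Choose $w^*\in W$ uniformly, and let $y_i$ be its prefix of length $i$. In round $i=1,\dots,s$, request all links $(y_i,a)$ in a fixed order, each with demand $1/|Z|$. The total demand is $s$. The $|Z|$ independent sets $\{(y_i,a+ie_{w^*}):1\le i\le s\}$ cover the requested links, so the sequence is feasible.

Fix a time $z$ in the frame. The links that hold $z$ are independent. Suppose the second of them is granted $z$ in round $i<s$, and the first two have direction $w$. A third link can be granted $z$ only if $w$ and $w^*$ agree in position $i+1$. Given the first $i$ rounds, this has probability $1/D$. So the expected number of links that hold $z$ at the end is at most $2+s/D$, and the expected total time granted is at most $T(2+s/D)$. Take $D\ge s/\varepsilon$.
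\hfill$\square$

\section{Small conflict graphs}
\label{sec:small}

The graphs of Theorem~\ref{thm:main} have size exponential in $s$, whereas Proposition~\ref{prop:sqrt} requires only about $s^2/2$ links. To approach that bound we need scramblers with $q$ close to $s$ and $\gamma$ close to 1. We use complements of the graphs of finite nets \cite{Bruck}, with a random set of slopes.

\begin{Lemma}
\label{lem:net}
There is an absolute constant $C$ such that, for every sufficiently large prime $p$ and every integer $1\le s\le p$, there is an $(s,p,1-C(\ln p)^6/p)$-scrambler.
\end{Lemma}

\noindent\emph{Proof:}
Put $t=\lceil3\log_2p\rceil$ and $n=2t+1$. For $\Lambda\subseteq\F_p$, call $J\subseteq\F_p^2$ a \emph{$\Lambda$-set} if every two of its points span a nonvertical line whose slope is in $\Lambda$. Let $d(J)$ be the number of distinct slopes spanned by $J$.

\emph{Choice of slopes.}
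Include each element of $\F_p$ in $\Lambda$ independently with probability $1/2$. A fixed set $J$ with no vertical pair is a $\Lambda$-set with probability $2^{-d(J)}$. Hence the probability that some $\Lambda$-set has $d(J)>t|J|$ is at most
\[
\sum_{r\ge1}p^{2r}2^{-tr}\le\frac1{p-1}<\frac12 .
\]
Also $|\Lambda|\ge p/2$ with probability at least $1/2$. We can therefore fix $\Lambda$ with $|\Lambda|\ge p/2$ and
\begin{equation}
\label{eq:slopes}
d(J)\le t|J|\quad\text{for every $\Lambda$-set }J.
\end{equation}

\emph{Every $\Lambda$-set is nearly collinear.}
Let $I$ be a $\Lambda$-set. We claim that all but at most $n^6$ of its points lie on one line. We may assume $|I|\ge2$.

Let $J$ be a maximal subset of $I$ in which different pairs span different slopes. Then $|J|\ge2$, and (\ref{eq:slopes}) gives $\binom{|J|}{2}\le t|J|$, so $|J|\le n$. Adding any $z\in I\setminus J$ to $J$ repeats a slope. Either some pair $za$ with $a\in J$ has a slope spanned by $J$, or two pairs $za$ and $za'$ with $a,a'\in J$ have the same slope, which is then the slope of $aa'$. So every point of $I$ lies on a line that meets $J$ and has a slope spanned by $J$. There are at most $n^3$ such lines.

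It now suffices to show that two distinct lines $Y$ and $Y'$ cannot each contain $n^3$ or more points of $I$. Suppose they do. Choose a set $A$ of $n$ points in $(I\cap Y)\setminus Y'$. We choose a set $B$ of $n$ points in $(I\cap Y')\setminus Y$, one at a time, so that the slopes between $A$ and $B$ are all distinct. At any step at most $n(n-1)$ slopes have been used. At most $n^2(n-1)$ lines pass through a point of $A$ with one of these slopes, and each meets $Y'$ in at most one point. Since $n^2(n-1)+1<n^3$, some point of $I\cap Y'$ lies on none of these lines and is not on $Y$. Its slopes to $A$ are new, and they are distinct because it is not on $Y$. Add it to $B$.

In the end $d(A\cup B)\ge n^2>2tn=t|A\cup B|$. This contradicts (\ref{eq:slopes}) and proves the claim.

\emph{The scrambler.}
Choose $X\subseteq\F_p$ with $|X|=s$. Let $H$ have vertex set $X\times\F_p$, with two points nonadjacent precisely when they form a $\Lambda$-set. For each $\lambda\in\Lambda$, the map $c_\lambda(a,b)=b-\lambda a$ is a proper $p$-coloring whose classes have size $s$. The $s$ vertical lines are cliques, so $\alpha(H)=s$.

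For an independent set $I$, put
\[
f(I)=\sum_{\lambda\in\Lambda}\big(|I|-|c_\lambda(I)|\big).
\]
Let $I_0$ be a largest collinear subset of $I$. At most one $c_\lambda$ fails to be injective on $I_0$, so $f(I_0)\le|I|$. Add the remaining points, of which there are at most $n^6$, one at a time. A new point increases the term for $\lambda$ by at most 1, and only if it spans the slope $\lambda$ with an earlier point. It therefore increases $f$ by at most $|I|$. Thus $f(I)\le(n^6+1)|I|$, and for $\lambda$ uniform in $\Lambda$,
\[
\E\,|c_\lambda(I)|\ge\Big(1-\frac{2(n^6+1)}{p}\Big)|I| .
\]
Since $n=O(\ln p)$, the lemma follows.
\hfill$\square$

\medskip
A single scrambler of this kind needs $k$ to be much larger than $s$ in Theorem~\ref{thm:general}, and so gives more than $s^3$ links. Nesting many small ones keeps $k$ polylogarithmic.

\begin{Theorem}
\label{thm:small}
For every sufficiently large integer $s$, there is a graph $G$ with $\sigma(G)=s$ and
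\[
O\big(s^2(\ln s)^2(\ln\ln s)^{13}\big)
\]
links that is $(1-O(1/\ln\ln s))s$-hard. Conversely, for $0<\varepsilon<1$, every $(1-\varepsilon)s$-hard graph has more than $(1-\varepsilon)^2s^2/2$ links.
\end{Theorem}

\noindent\emph{Proof:}
The converse follows from Proposition~\ref{prop:sqrt}. For the construction put $y=\ln s$. By Bertrand's postulate there is a prime $p$ between $y(\ln y)^6$ and $2y(\ln y)^6$. Define $h$ by $p^h\le s<p^{h+1}$, so that $h\le y/\ln y\le p$. Put $b=\lfloor s/p^{h-1}\rfloor$, so that $p\le b<p^2$, and choose a prime $p'$ with $b\le p'\le2b$.

Apply Theorem~\ref{thm:general} to $h$ scramblers from Lemma~\ref{lem:net}. The first $h-1$ have $s_i=q_i=p$, and the last has $s_h=b$ and $q_h=p'$. Since $p\le p'\le2p^2$, every $\gamma_i$ is $1-O(1/y)$, and so
\[
\prod_i\gamma_i\ge1-O(h/y)\ge1-O(1/\ln y).
\]
We have $Q\le3p^2$. Take $k=Q\lceil\ln y\rceil$, so that $k/(k+Q)\ge1-1/\ln y$. The resulting graph has induced star number $bp^{h-1}$, which lies between $(1-1/p)s$ and $s$. It is therefore $(1-O(1/\ln y))s$-hard. Its number of links is
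\[
k\,p^{2(h-1)}\,bp'\le2ks^2=O\big(s^2y^2(\ln y)^{13}\big).
\]
Finally, add a disjoint star with $s$ leaves to make the induced star number exactly $s$.
\hfill$\square$

\medskip
By padding with isolated links, it follows that the largest value of $\beta(G)$ over graphs with $m$ links lies between $\sqrt m/(\ln m)^{1+o(1)}$ and $\sqrt{2m}$. This lower bound, unlike that of \cite{BFL}, uses releases.

\section{Examples}
\label{sec:examples}

\subsection{Two-hop interference model}

In the two-hop model, which is commonly used for IEEE 802.11 networks, the links are the edges of a network graph. Two links interfere if they share a node or if a node of one is adjacent to a node of the other. The row constraints remain optimal in this model when the network graph is arbitrary.

\begin{Corollary}
For every integer $s\ge1$ and every $0<\varepsilon<1$, some network graph has a two-hop conflict graph that has induced star number $s$ and is $(1-\varepsilon)s$-hard.
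\end{Corollary}

\noindent\emph{Proof:}
Take $G$ from Theorem~\ref{thm:main}, and form a network graph by attaching one pendant edge to each vertex of $G$. In its conflict graph $G'$, the pendant edges induce a copy of $G$. So $G'$ is $(1-\varepsilon)s$-hard and $\sigma(G')\ge s$. Given pairwise noninterfering links, choose from each an endpoint in $V(G)$. These endpoints are distinct and independent in $G$. Hence $\sigma(G')\le\alpha(G')\le\alpha(G)=s$.
\hfill$\square$

\subsection{Primary interference model}

Under primary interference two links interfere only if they share a node. The row constraints then have factor at most 2, and the scaled clique constraints of \cite[Thm.~13]{Ganesan09} have factor at most $5/4$. We do not know whether 2 is optimal here without rescheduling. A small example shows that $5/4$ is out of reach.

\begin{Proposition}
\label{prop:primary}
There is a network with nine links whose conflict graph $G$ under primary interference has $\beta(G)\ge23/18>5/4$.
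\end{Proposition}

\noindent\emph{Proof:}
Take a triangle $uvw$ with three pendant links at $u$ and three at $v$. Request every link except $uv$ with demand $1/4$. This is feasible, since these links form a tree of maximum degree 4. Suppose that all requests are granted in full. Let $A$ and $B$ be the sets held by $uw$ and $vw$. Let $P$ and $P'$ be the unions of the sets held by the pendant links at $u$ and at $v$, respectively. Then $A\cap B$, $A\cap P$ and $B\cap P'$ are empty.

Keep one pendant link at $u$ and one at $v$, chosen uniformly and independently, and release the other four. The expected sum of the pairwise overlaps of the four active links is
\[
\tfrac13\mu(B\cap P)+\tfrac13\mu(A\cap P')+\tfrac19\mu(P\cap P').
\]
Since $\mu(P\cap P')\le\frac34-\mu(B\cap P)$ and $\mu(A)=\mu(B)=\frac14$, this is at most $\frac29$. For some choice, therefore, the four links together occupy time at least $\frac79$.

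Now request $uv$ with demand $1/2$. The sequence is still feasible: schedule $uv$ alone, $uw$ with the pendant link at $v$, and $vw$ with the pendant link at $u$. As $uv$ interferes with all four active links, granting it needs $T\ge\frac79+\frac12=\frac{23}{18}$.
\hfill$\square$

\section{Concluding remarks}

When links arrive and depart without notice and reservations cannot be moved, the induced star number is exactly the best guarantee that can be stated in terms of that parameter. The row constraints attain it using only information about neighbors. Global knowledge, randomization and fine division of the frame do not improve it.

Three gaps remain. Without departures, the best factor for induced star number $s$ lies between $s/2$ and $s$. Under primary interference, with departures, it lies between $23/18$ and 2. Finally, we do not know whether a factor that grows with $s$ is needed in addition to $s^2$ in the size bound of Theorem~\ref{thm:small}.

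\begin{thebibliography}{99}

\bibitem{BMN}
A.~Bar-Noy, R.~Motwani and J.~Naor.
The greedy algorithm is optimal for on-line edge coloring.
\emph{Inform. Process. Lett.}, 44, 1992.

\bibitem{Barba}
L.~Barba, J.~Cardinal, M.~Korman, S.~Langerman, A.~van Renssen, M.~Roeloffzen and S.~Verdonschot.
Dynamic graph coloring.
arXiv:1708.09080.

\bibitem{BFL}
Y.~Bartal, A.~Fiat and S.~Leonardi.
Lower bounds for on-line graph problems with application to on-line circuit and optical routing.
\emph{SIAM J. Comput.}, 36, 2006.

\bibitem{Benes}
V.~E. Bene\v{s}.
\emph{Mathematical Theory of Connecting Networks and Telephone Traffic}.
Academic Press, 1965.

\bibitem{BSVW}
J.~Blikstad, O.~Svensson, R.~Vintan and D.~Wajc.
Online edge coloring is (nearly) as easy as offline.
arXiv:2402.18339.

\bibitem{Bruck}
R.~H. Bruck.
Finite nets. II. Uniqueness and imbedding.
\emph{Pacific J. Math.}, 13, 1963.

\bibitem{CJS}
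M.~Chrobak, \L.~Je\.z and J.~Sgall.
Better bounds for incremental frequency allocation in bipartite graphs.
arXiv:1102.3393.

\bibitem{Chvatal}
V.~Chv\'atal.
On certain polytopes associated with graphs.
\emph{J. Combin. Theory Ser. B}, 18, 1975.

\bibitem{EK}
K.~Edwards and A.~D. King.
Bounding the fractional chromatic number of $K_\Delta$-free graphs.
arXiv:1206.2384.

\bibitem{Ganesan09}
A.~Ganesan.
On some sufficient conditions for distributed Quality-of-Service support in wireless networks.
arXiv:0906.3782.

\bibitem{Ganesan11}
A.~Ganesan.
Performance of distributed mechanisms for flow admission in wireless adhoc networks.
arXiv:1109.0687.

\bibitem{Ganesan20}
A.~Ganesan.
Performance guarantees of distributed algorithms for QoS in wireless ad hoc networks.
arXiv:1810.04109.

\bibitem{GMW}
R.~Gupta, J.~Musacchio and J.~Walrand.
Sufficient rate constraints for QoS flows in ad-hoc networks.
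\emph{Ad Hoc Networks}, 5, 2007.

\bibitem{Halldorsson}
M.~M. Halld\'orsson.
Online coloring known graphs.
\emph{Electron. J. Combin.}, 7:R7, 2000.

\bibitem{HS}
M.~M. Halld\'orsson and M.~Szegedy.
Lower bounds for on-line graph coloring.
\emph{Theoret. Comput. Sci.}, 130:163--174, 1994.

\bibitem{HR}
B.~Hamdaoui and P.~Ramanathan.
Sufficient conditions for flow admission control in wireless ad-hoc networks.
\emph{ACM Mobile Comput. Commun. Rev.}, 9, 2005.

\bibitem{SSS}
P.~Sanders, N.~Sivadasan and M.~Skutella.
Online scheduling with bounded migration.
\emph{Math. Oper. Res.}, 34, 2009.

\end{thebibliography}

\end{document}
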